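# Reversals of Plasticity Rankings: How Wrong Can a Unanimous Diagnostic Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Plasticity diagnostics rank checkpoints by how much they will learn. Wang et al. (2026) proposed optimization readiness, proved a one-step guarantee for it, and observed that it also ranks 100-step gains well. Suppose its verdict is unanimous: one checkpoint is at least as ready as another on *every* task. We ask whether the other checkpoint can still gain more, and by how much. For linearized gradient descent we give sharp answers. Under the squared loss, the largest reversal after $k$ steps is twice the error of the best type $(1,1)$ rational approximation to $t^{2k}$ on $[0,1]$. It grows from $(\sqrt5-2)/4$ to $0.13366\ldots$ of the initial loss. Under any smooth convex loss, the readier checkpoint keeps at least $3/4$ of the other's gain, and $3/4$ is optimal for the logistic loss. Both worst cases arise from adding one neuron to a network with two inputs. With feature learning, the reversal can be total. We extend the regression result to other optimizers by proving a sharp stability form of Löwner's theorem: the largest violation of operator monotonicity by a continuous function is exactly twice its uniform distance from the operator monotone functions.

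## 1 Introduction

A network trained on a long sequence of tasks can become hard to train further (Dohare et al., 2024). A diagnostic of this loss of plasticity is useful if it tells us, before training, which of two checkpoints will learn more.

Wang et al. (2026) made this requirement precise. They measure trainability by the $k$-step gain, the fraction of the loss removed by $k$ gradient steps, and they score a diagnostic by how often it orders two checkpoints correctly. They show that rank diagnostics can fail and propose optimization readiness instead. Their guarantee covers one step. In their experiments, readiness also orders 100-step gains with accuracy between about 0.90 and 0.98.

Readiness on a single task cannot guarantee such an ordering. A checkpoint may descend steeply on a small part of the loss and then stall, because it is less ready for what remains. We exclude this explanation and ask:

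> *If one checkpoint is at least as ready as another on every task, can it still learn less? By how much?*

The hypothesis holds whenever trainable parameters are added without changing the function. Examples are unfreezing a layer, appending neurons with zero output weights, and attaching an adapter whose output is initially zero. So we are also asking how much harm these interventions can do.

Our contributions are as follows.

1. **Regression.** For linearized training we determine the worst reversal at every horizon. It never exceeds $0.13366\ldots$, whatever the width, conditioning or task. The bound extends to mini-batch training with an explicit noise term.
2. **Classification.** For every smooth convex loss and every horizon, the readier linearized checkpoint achieves at least $3/4$ of the other's gain. The constant is optimal for the logistic loss. Without linearization, no positive fraction is guaranteed.
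3. **Other optimizers.** For regression with any schedule, momentum, averaging or independent random stopping time, the worst reversal equals a scalar approximation error. This follows from an exact stability theorem for operator monotone functions.

## 2 Preliminaries and Problem Setup

Fix inputs $x_1,\dots,x_n$. A task $\mathcal T$ is a distribution of pairs $(x,y)$ in which $x=x_i$ with probability $p_i$. The loss of a checkpoint $\theta$ is $\mathcal L(\theta;\mathcal T)=\mathbb E\,\ell(f_\theta(x),y)$, with $\ell\ge0$. We consider tasks with finite, positive initial loss. The squared loss is $\frac12(z-y)^2$, and the logistic loss is $\log(1+e^z)-yz$ with $y\in\{0,1\}$.

**Trainability target.** Let $\theta_k$ be the result of $k$ steps of gradient descent on $\mathcal L$ from $\theta$, with learning rate $\eta$. The full-support gain is

$$\mathcal G^{(k)}(\theta;\mathcal T)=1-\frac{\mathcal L(\theta_k;\mathcal T)}{\mathcal L(\theta;\mathcal T)}.$$

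We write $\mathcal G_m^{(k)}$ for the expected gain of SGD with independent mini-batches of size $m$.

**Optimization readiness.** Let $g$ be the population gradient and $\hat g$ a mini-batch gradient. Readiness and its full-support version are

$$\mathrm{OR}_m=\frac{\|g\|^4}{\mathcal L\cdot\mathbb E\|\hat g\|^2},\qquad \mathrm{OR}=\frac{\|g\|^2}{\mathcal L}.$$

Both are zero when $g=0$.

**Definition 2.1 (dominance and reversal).** A checkpoint $\theta$ *dominates* $\theta'$ if they have the same outputs on $x_1,\dots,x_n$ and $\mathrm{OR}(\theta;\mathcal T)\ge\mathrm{OR}(\theta';\mathcal T)$ for every task. The *reversal* on a task is $\mathcal G^{(k)}(\theta';\mathcal T)-\mathcal G^{(k)}(\theta;\mathcal T)$, where both checkpoints use the same learning rate.

The two architectures may differ. We write $K$ and $K'$ for their empirical neural tangent kernels, so that $K_{ij}=\langle\nabla f_\theta(x_i),\nabla f_\theta(x_j)\rangle$.

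**Assumption 2.2 (linearized training).** Each network is replaced by its first-order expansion at its checkpoint. The loss of the expansion at $\theta$ is $\beta$-smooth in the parameters, and $\eta\le1/\beta$.

The expansion is exact when only the readout is trained. Under it, the output vector follows $f\leftarrow f-\eta K\nabla_f\mathcal L$.

For the squared loss, put $D=\operatorname{diag}(\sqrt{p_i})$, $A=\eta DKD$, $B=\eta DK'D$ and $r_i=\sqrt{p_i}\,(f_\theta(x_i)-\mathbb E[y\mid x_i])$. The step-size condition says $A\preceq I$, and each step multiplies $r$ by $I-A$. Hence

$$\mathcal G^{(k)}(\theta;\mathcal T)=\frac{r^\top F_k(A)\,r}{\|r\|^2+\mathbb E\operatorname{Var}(y\mid x)},\qquad F_k(t)=1-(1-t)^{2k}.\tag{1}$$

The same formula holds for $\theta'$ with $B$ in place of $A$.

**Operator monotone functions.** For continuous $F$ on $[0,1]$, define

$$\rho(F)=\sup_{0\preceq B\preceq A\preceq I}\lambda_{\max}\big(F(B)-F(A)\big),$$

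where the supremum covers real symmetric matrices of all sizes. The function $F$ is *operator monotone* if $\rho(F)=0$. If $h$ is operator monotone, then writing $F=h+(F-h)$ gives

$$\rho(F)\le\max(F-h)-\min(F-h).\tag{2}$$

Finally, $E(F)$ denotes the uniform distance on $[0,1]$ from $F$ to the rational functions $(at+b)/(ct+d)$, which are said to have type $(1,1)$.

## 3 Sharp Bounds on Reversals

**Shared Construction.** Our examples use the network of Wang et al., $f_\theta(x)=v^\top\mathrm{ReLU}(Wx)$ with $x_i=e_i$. Every nonnegative matrix $\Phi$ is a representation matrix of such a network: set $W_{ji}=\Phi_{ij}$ where this is positive and $W_{ji}=-1$ elsewhere. Training only $v$ gives $K=\Phi\Phi^\top$. To *append a neuron* is to add a hidden unit with activations $\phi\ge0$ and output weight zero. This preserves the outputs and adds $\phi\phi^\top$ to the kernel.

We need three lemmas. The first shows that dominance can be checked without labels.

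**Lemma 3.1 (dominance is a kernel inequality).** Let $\theta$ and $\theta'$ have the same outputs.

(i) For the squared or logistic loss and any $\gamma>0$, we have $\mathrm{OR}(\theta';\mathcal T)\le\gamma\,\mathrm{OR}(\theta;\mathcal T)$ on every task if and only if $K'\preceq\gamma K$.

(ii) Consider the squared loss and any finite $m$. Suppose both kernels have positive diagonals, and let $c=\max_iK_{ii}/K'_{ii}$. Then $\mathrm{OR}_m(\theta;\mathcal T)\ge\mathrm{OR}_m(\theta';\mathcal T)$ on every task if and only if $K\succeq\sqrt c\,K'$. In that case $c\ge1$, so $\theta$ dominates $\theta'$.

See Appendix B.1. The second lemma is a classical inverse spectral construction.

**Lemma 3.2 (one neuron with prescribed spectra).** Let $t_1<\dots<t_{2n}$ and $B=\operatorname{diag}(t_1,t_3,\dots,t_{2n-1})$. There is a positive vector $\phi$ such that $A=B+\phi\phi^\top$ has eigenvalues $t_2,t_4,\dots,t_{2n}$. Moreover, for every real polynomial $u$ of degree less than $n$, some $y\in\mathbb R^n$ satisfies

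$$y^\top(z-A)^{-1}y-y^\top(z-B)^{-1}y=\frac{u(z)^2}{\prod_{i=1}^{2n}(z-t_i)}.$$

See Appendix B.2. The third lemma is the bound of Drori and Teboulle (2014), with an arbitrary point in place of a minimizer.

**Lemma 3.3 (comparison with an arbitrary point).** Let $\Psi$ be convex and $1$-smooth, and let $T=\mathrm{id}-\nabla\Psi$. For all points $z,u$ and all $N\ge0$,

$$\Psi(T^Nz)\le\Psi(u)-\tfrac12\|\nabla\Psi(u)\|^2+\frac{\|z-Tu\|^2}{4N+2}.$$

See Appendix B.3.

**Regression.** The worst case can be found exactly at every horizon.

**Theorem 3.4.** Consider the squared loss under Assumption 2.2, and let $\rho_k=2E(t^{2k})$.

(i) If $\theta$ dominates $\theta'$, then on every task

$$\mathcal G^{(k)}(\theta';\mathcal T)-\mathcal G^{(k)}(\theta;\mathcal T)\le\rho_k.$$

Equality holds for a noiseless task on two inputs, with $\theta$ obtained from $\theta'$ by appending one neuron.

(ii) We have $\frac{\sqrt5-2}{4}=\rho_1\le\rho_2\le\cdots$, with limit $\rho_\infty=0.13366\ldots$. The limit is determined, together with a number $s\approx0.579$ in $(0,1)$, by

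$$\rho_\infty=\frac{e^{s-1}}{s}-1=\max_{t\ge1-s}\Big(\frac{e^{s-1}}{t+s}-e^{-t}\Big).\tag{3}$$

(iii) If $\theta$ dominates $\theta'$ and $\Gamma=\eta(1+\log k)\max_iK_{ii}/m<1$, then

$$\mathcal G_m^{(k)}(\theta';\mathcal T)-\mathcal G_m^{(k)}(\theta;\mathcal T)\le\rho_k+\frac{\Gamma}{1-\Gamma}.$$

(iv) The constant in (i) cannot be lowered by requiring $\mathrm{OR}_m(\theta;\mathcal T)\ge\mathrm{OR}_m(\theta';\mathcal T)$ for every task and every $m$.

The proof is in Appendix B.4. For a concrete instance, take two equally likely inputs, zero outputs, labels $(-2,5)$, and

$$B=\begin{pmatrix}0&0\\0&0.015\end{pmatrix},\qquad A=B+\frac1{30}\begin{pmatrix}4&10\\10&25\end{pmatrix}.$$

By (1), the extra neuron lowers the 100-step gain from $0.820$ to $0.687$. No larger network or longer horizon produces an appreciably greater drop.

**Binary Classification.** The logistic loss has no formula like (1), but convexity is enough for a sharp bound. The next theorem also allows $\theta$ to be readier by a factor $1/\gamma$. Plain dominance is the case $\gamma=1$.

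**Theorem 3.5.** Let $\ell$ be convex in the prediction, and let Assumption 2.2 hold. Suppose $\theta$ and $\theta'$ have the same outputs and $K'\preceq\gamma K$, where $0<\gamma\le1$.

(i) For every $k\ge1$ and every task,

$$\mathcal G^{(k)}(\theta;\mathcal T)\ge\Big(1-\frac\gamma4\Big)\mathcal G^{(k)}(\theta';\mathcal T).$$

This remains true if $\theta'$ uses a different kernel $0\preceq K'_j\preceq\gamma K$ at each step $j$, chosen in any way.

(ii) For the logistic loss and each $\gamma$, there are two-input examples, indexed by $k$, with $\mathcal G^{(k)}(\theta';\mathcal T)\to1$ and $\mathcal G^{(k)}(\theta;\mathcal T)\to1-\gamma/4$. For $\gamma=1$, the checkpoint $\theta$ is obtained from $\theta'$ by appending one neuron.

The proof is in Appendix B.5. The argument for (i) does not use scalar outputs, so it also covers multiclass cross-entropy. Part (i) implies that no rule for freezing parameters or lowering their learning rates, however adaptive, gains more than $4/3$ times as much as plain gradient descent on a smooth convex loss.

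In (ii), the new neuron quickly fits one input. That input then stops driving a shared weight which the other input needs. This is a form of gradient starvation (Pezeshki et al., 2021).

**Feature Learning.** The one-neuron examples above persist when both layers are trained. Replacing $(v,W,\eta)$ by $(v/\alpha,\alpha W,\eta/\alpha^2)$ amounts to training $v$ at rate $\eta$ and $W$ at rate $\eta/\alpha^4$. No preactivation is zero, so the first $k$ iterates converge to those of readout training as $\alpha\to\infty$. This is the lazy scaling of Chizat et al. (2019). The upper bounds, however, fail when the features move.

**Theorem 3.6.** Train both layers under the squared loss, and fix $\eta\in(0,1/2]$ and $\delta\in(0,1)$. There are a task on two inputs and checkpoints $\theta,\theta'$ such that $\theta$ dominates $\theta'$ and

$$\sup_k\mathcal G^{(k)}(\theta;\mathcal T)\le\delta^2,\qquad\lim_{k\to\infty}\mathcal G^{(k)}(\theta';\mathcal T)\ge1-\delta^2.$$

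The proof is in Appendix B.6.

## 4 Reversals for General Optimizers

We return to linearized regression. Step-size schedules, momentum and iterate averaging all produce a final residual $Q(A)r$, where the polynomial $Q$ does not depend on the task. An independent random stopping time makes $Q$ random. Formula (1) then gives the expected gain with $F=1-\mathbb E\,Q^2$ in place of $F_k$. The next theorem shows that the elementary bound (2), optimized over $h$, is exact for every continuous $F$.

Let $\mathcal M$ be the cone of functions

$$h(t)=c+\sum_{i=1}^N\frac{w_i}{z_i-t},\qquad c\in\mathbb R,\quad w_i\ge0,\quad z_i\in\mathbb R\setminus[0,1].$$

All of them are operator monotone on $[0,1]$.

**Theorem 4.1 (sharp stability of operator monotonicity).** For all continuous $F,H$ on $[0,1]$,

$$\sup_{0\preceq B\preceq A\preceq I}\lambda_{\max}\big(F(B)-H(A)\big)=\inf_{h\in\mathcal M}\big[\max(F-h)+\max(h-H)\big].$$

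The supremum is unchanged if $B$ is diagonal and $A-B=\phi\phi^\top$ with $\phi\ge0$. In particular,

$$\rho(F)=2\inf_{h\text{ operator monotone}}\|F-h\|_\infty.\tag{4}$$

The proof is in Appendix B.7. Thus (4) is the worst reversal of the optimizer described by $F$, and appending one neuron suffices to approach it. Taking $H\ne F$ covers checkpoints trained with different optimizers or budgets.

**Corollary 4.2.** Consider linearized regression with $\theta$ dominating $\theta'$.

(i) For every common step-size schedule with $0\le\eta_j\le1/\beta$, the reversal is at most $\rho_\infty$.

(ii) Every method with a deterministic, nonconstant polynomial $Q$ has a positive worst reversal.

(iii) If gradient descent with $\eta\le1/\beta$ stops at an independent geometric time on $\{0,1,\dots\}$ with mean $k$, the expected reversal is at most $1/(4k+4)$.

The proof is in Appendix B.8. By (iii), unanimous readiness ranks expected gains almost perfectly when tasks are long and end without warning.

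At a fixed horizon, a better one-step predictor would not help. Fix the input distribution, let $\eta$ satisfy the step-size condition for both checkpoints, and suppose $\theta$ has the larger exact one-step gain for all labels. This says $F_1(A)\succeq F_1(B)$. Since $F_{2k}=F_k\circ F_1$ and $F_1$ is a bijection of $[0,1]$, the worst reversal after $2k$ steps is again $\rho_k$.

## 5 Related Work

**Diagnostics of Plasticity.** The gain, readiness, the ranking criterion and our example architecture come from Wang et al. (2026). Later proposals include local redundancy (Cheng, 2026) and readout transmission (Ren et al., 2026), whose ability to predict future learning is tested empirically. Chou et al. (2026) interpret kernel–label alignment as an initial rate of loss decay. Okanohara (2026) notes that a full-rank response can leave a task costly to learn. We know of no earlier work that asks what a verdict holding on all tasks implies at later horizons.

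**Gradient Descent Bounds.** Ali et al. (2019) compare gradient flow with ridge regression through $e^{-t}\le1/(1+t)$. Used in (2), that comparison bounds the reversal by about $0.204$. Lemma 3.3 and its multipliers are due to Drori and Teboulle (2014), apart from the change of comparison point. Their bound involves a distance to a minimizer. Theorem 3.5 compares two trajectories and involves no such distance. The effect resembles Braess's paradox, whose severity for affine latencies is also $4/3$ (Roughgarden and Tardos, 2002), although we know of no reduction between the two.

**Violations of Operator Monotonicity.** Löwner (1934) characterized the functions with $\rho(F)=0$. Olson (1971) studied the stronger order under which all powers are monotone. The closest quantitative results we know are the additive Kantorovich-type inequalities (Yamazaki, 2000; Mićić et al., 2003), which compare a function with its chord. For $0\preceq B\preceq A\preceq I$ they give $B^p\preceq A^p+\max_t(t-t^p)\,I$. That constant is $1/4$ at $p=2$ and tends to $1$. Theorem 3.4 replaces these two values by the optimal $0.0590\ldots$ and $0.1336\ldots$.

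The approximation error $\rho_\infty/2\approx0.0668$ of $e^{-t}$ was computed by Cody et al. (1969). Nakatsukasa and Trefethen (2018) study rational approximation of $t^p$.

The positive-polynomial argument in Appendix B.7 follows Sparr's (1980) proof of Löwner's theorem. Lemma B.1 is in essence the finite-dimensional case of Ameur's (2003) theorem on Hilbert couples. We give a direct proof but do not claim that lemma as new. We have not found identity (4) in the literature.

## 6 Discussion and Conclusion

A checkpoint that is readier on every task can still learn less. Over all horizons, the worst shortfall is $13.37\%$ of the initial loss in linearized regression, $25\%$ in linearized classification, and the whole loss under feature learning. Since dominance depends only on kernels, the first two results are label-agnostic guarantees that hold on every task. They complement the counterexamples of Wang et al., which concern the rank of a kernel rather than the order between two kernels.

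The results require equal initial outputs, and the upper bounds require linearized training. Theorem 3.5 concerns full-support gradients, and its extremal examples start from confidently wrong predictions. We have not determined the best logistic constant at a fixed $k$ or from zero logits. Adaptive optimizers such as Adam are not covered.

## A Math Background

**Fact A.1** (Bhatia, 1997, Chapter V). On positive definite matrices, inversion reverses the order, while $\log t$ and $t^a$ for $0<a\le1$ preserve it. The powers also preserve it on positive semidefinite matrices. A nonconstant operator monotone function on an interval extends analytically to a self-map of the upper half-plane.

**Fact A.2** (Trefethen, 2013, Theorem 24.1). A continuous function on $[0,1]$ has a best uniform approximation of type $(1,1)$. A nonconstant approximant is best if and only if its error attains its maximum modulus at four points with alternating signs. For a constant approximant, the condition is three such points.

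**Fact A.3** (Nesterov, 2004, Theorem 2.1.5). If $\Psi$ is convex and $1$-smooth, then

$$\tfrac12\|\nabla\Psi(u)-\nabla\Psi(z)\|^2\le\Psi(u)-\Psi(z)-\langle\nabla\Psi(z),u-z\rangle\le\tfrac12\|u-z\|^2.$$

Consequently $\|\nabla\Psi(u)-\nabla\Psi(z)\|^2\le\langle\nabla\Psi(u)-\nabla\Psi(z),u-z\rangle$.

**Fact A.4** (Markov–Lukács). A real polynomial of degree at most $d$ that is nonnegative on $[0,\infty)$ equals $a(t)^2+t\,b(t)^2$ for real polynomials $a,b$, with both terms of degree at most $d$.

**Fact A.5** (Sion, 1958). Consider a function on a product of two convex sets that is affine and continuous in each variable. If one set is compact, the infimum over one variable and the supremum over the other can be exchanged.

## B Proof of Theoretical Results

### B.1 Proof of Lemma 3.1

The two checkpoints share the loss $\mathcal L$ and the output gradient $q=\nabla_f\mathcal L$, and $\|g\|^2=q^\top Kq$. With uniform inputs, varying the conditional label means moves $q$ over a neighborhood of zero, for either loss. This proves (i).

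For (ii), put $a=q^\top Kq$ and $b=\sum_ip_iK_{ii}\,\mathbb E[(f_\theta(x_i)-y)^2\mid x_i]$. Define $a',b'$ from $K'$ in the same way. Then

$$\mathrm{OR}_m(\theta;\mathcal T)=\frac{m\,a^2}{\mathcal L\,\big((m-1)a+b\big)}.$$

Suppose the readiness inequality holds on every task. Fix any $q$ with uniform inputs, and add centered label noise at $x_i$ with variance tending to infinity. Then $b,b'\to\infty$ and $b/b'\to K_{ii}/K'_{ii}$. Hence $a^2\ge(K_{ii}/K'_{ii})\,a'^2$. This holds for all $q$ and $i$, so $K\succeq\sqrt c\,K'$.

Conversely, let $K\succeq\sqrt c\,K'$. The diagonal entries give $c\ge\sqrt c$, so $c\ge1$. We have $a\ge\sqrt c\,a'$ and $b\le cb'$. When $a'>0$, it follows that

$$\frac{m-1}{a}+\frac b{a^2}\le\frac{m-1}{a'}+\frac{b'}{a'^2},$$

which is the readiness inequality. When $a'=0$, that inequality is immediate. ∎

### B.2 Proof of Lemma 3.2

Put $b_j=t_{2j-1}$, $\chi_B(z)=\prod_j(z-b_j)$ and $\chi_A(z)=\prod_j(z-t_{2j})$. By interlacing, $\phi_j^2=-\chi_A(b_j)/\chi_B'(b_j)$ is positive. Partial fractions give

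$$\chi_A(z)/\chi_B(z)=1-\phi^\top(z-B)^{-1}\phi.$$

Therefore $B+\phi\phi^\top$ has characteristic polynomial $\chi_A$.

Set $y_j=u(b_j)/(\chi_B'(b_j)\phi_j)$, so that $y^\top(z-B)^{-1}\phi=u/\chi_B$. By the Sherman–Morrison formula, the difference in the lemma equals

$$\frac{(u/\chi_B)^2}{\chi_A/\chi_B}=\frac{u^2}{\chi_A\chi_B}.\qquad∎$$

### B.3 Proof of Lemma 3.3

Let $z_i=T^iz$, $g_i=\nabla\Psi(z_i)$, $d_i=z_i-Tu$ and $e_i=\Psi(z_i)-\Psi(u)+\frac12\|\nabla\Psi(u)\|^2$. The lower bound in Fact A.3 gives

$$e_i\le\langle g_i,d_i\rangle-\tfrac12\|g_i\|^2,\qquad e_i-e_{i-1}\le-\tfrac12\big(\|g_{i-1}\|^2+\|g_i\|^2\big).$$

Put $M=2N+1$ and

$$\lambda_i=\frac i{M-i},\qquad c_i=\frac{M-2i}{2(M-i)^2}.$$

Let $\tau_i=\lambda_{i+1}-\lambda_i>0$ for $i<N$, and $\tau_N=1-\lambda_N=1/(N+1)$. Then

$$e_N=\sum_{i=0}^N\tau_ie_i+\sum_{i=1}^N\lambda_i(e_i-e_{i-1})\le\sum_{i<N}\Big(\tau_i\langle g_i,d_i\rangle-\lambda_{i+1}\|g_i\|^2\Big)+\tau_N\langle g_N,d_N\rangle-\tfrac12\|g_N\|^2.$$

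The last two terms sum to at most $\frac12\tau_N^2\|d_N\|^2=c_N\|d_N\|^2$. For $i<N$, substituting $d_{i+1}=d_i-g_i$ and comparing coefficients gives

$$\tau_i\langle g_i,d_i\rangle-\lambda_{i+1}\|g_i\|^2=c_i\|d_i\|^2-c_{i+1}\|d_{i+1}\|^2-(\lambda_{i+1}-c_{i+1})\Big\|g_i-\frac{d_i}{M-i}\Big\|^2.$$

Here $\lambda_{i+1}\ge1/(M-i-1)\ge c_{i+1}$. Summing yields $e_N\le c_0\|d_0\|^2=\|d_0\|^2/(4N+2)$. ∎

### B.4 Proof of Theorem 3.4

**Part (i).** By Lemma 3.1 and (1), the reversal is at most $\rho(F_k)$. Let $h$ be the best type $(1,1)$ approximation to $F_k$. Its error is $E=E(F_k)=E(t^{2k})>0$.

Since $F_k$ is strictly increasing, its difference from a constant cannot alternate at three points. By Fact A.2, $h$ is nonconstant and $F_k-h$ alternates at points $t_1<t_2<t_3<t_4$. The function $h$ is monotone and meets $F_k$ at least three times, so it is increasing. It is therefore affine or of the form $c+w/(z-t)$ with $w>0$ and $z\notin[0,1]$. By Fact A.1 it is operator monotone, and (2) gives $\rho(F_k)\le2E=\rho_k$.

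We claim that $F_k-h$ has signs $+,-,+,-$ at the four points. Otherwise the mean value theorem gives three increasing points of $(0,1)$ where $F_k'-h'$ has signs $+,-,+$. At these points $(F_k')^{-1/2}-(h')^{-1/2}$ has signs $-,+,-$. But this function is convex, because its first term is a positive multiple of $(1-t)^{-(2k-1)/2}$ and its second term is affine. This contradiction proves the claim.

Apply Lemma 3.2 to $t_1,\dots,t_4$. Then $(F_k-h)(B)=EI$ and $(F_k-h)(A)=-EI$, so

$$F_k(B)-F_k(A)=2EI-\big(h(A)-h(B)\big).$$

Because $A-B$ has rank one and $h$ has type $(1,1)$, the $2\times2$ matrix $h(A)-h(B)$ has rank one. Let $y\ne0$ be a null vector. Use uniform inputs, zero output weights, labels $y$, and kernels $K'=2B/\eta$ and $K=2A/\eta$. The matrix $B$ is diagonal and $\phi$ is positive, so the shared construction realizes this pair by appending one neuron. By (1), the reversal is $2E$.

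**Part (ii).** Let $\omega=(1+\sqrt5)/2$. Using $\omega^2=\omega+1$, we have

$$t^2-\frac{\omega^2t}{4(\omega-t)}=-\frac{t\,(t-\omega/2)^2}{\omega-t}=-\frac{\sqrt5-2}4+\frac{(1-t)\big(t-\frac{\omega-1}2\big)^2}{\omega-t}.$$

On $[0,1]$ this function lies between $-(\sqrt5-2)/4$ and $0$. It attains the two bounds alternately at $0,\frac{\omega-1}2,\frac\omega2,1$. Centering it and applying Fact A.2 gives $\rho_1=(\sqrt5-2)/4$.

The map $t\mapsto1-(1-t)^{k/(k+1)}$ is operator monotone, and following it by $F_{k+1}$ gives $F_k$. Hence $\rho_k\le\rho_{k+1}$.

For $s\in(0,1)$, put $R(t)=e^{s-1}/(t+s)$ and $\Delta(t)=R(t)-e^{-t}$. Since $e^{t+s-1}\ge t+s$, we have $\Delta\ge0$ on $[0,\infty)$, with equality only at $t=1-s$. The maximum in (3) is attained at some $b>1-s$. As a function of $s\in[0,1]$, this maximum is continuous, positive and at most $1$. Meanwhile $\Delta(0)$ falls from $\infty$ to $0$ as $s$ goes from $0$ to $1$. So some $s$ makes the two expressions in (3) equal. Fix such an $s$ and call the common value $\rho_\infty$. Then $0\le\Delta\le\rho_\infty$ on $[0,\infty)$, because $\Delta(t)=e^{-t}\big(e^{t+s-1}/(t+s)-1\big)$ decreases on $[0,1-s]$.

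For the upper bound, let $\psi(t)=-2k\log(1-t)$. By Fact A.1, $h=1-R\circ\psi$ is operator monotone on $[0,1)$, and by continuity on $[0,1]$. Since $F_k-h=\Delta\circ\psi$, inequality (2) gives $\rho_k\le\rho_\infty$.

For the lower bound, apply Lemma 3.2 to $0<1-s<b<L$, with $L$ large. Then $\Delta(B)=\rho_\infty I$ and $\Delta(A)\preceq R(L)I$. A unit null vector $y$ of the rank-one matrix $R(A)-R(B)$ satisfies

$$y^\top(e^{-A}-e^{-B})y\ge\rho_\infty-R(L).$$

As $k\to\infty$, we have $F_k(B/2k)-F_k(A/2k)\to e^{-A}-e^{-B}$. Letting $L\to\infty$ proves $\rho_k\to\rho_\infty$.

**Part (iii).** Let $\Sigma$ be the parameter Hessian of the linearized loss, so that $0\preceq\eta\Sigma\preceq I$. Let $\xi_j$ be the mini-batch gradient noise at step $j$. Write $L_j$ for the expected SGD loss and $\bar L_j$ for the full-support loss after $j$ steps. The $\xi_j$ are martingale differences, and $\mathbb E\|\xi_j\|^2\le2L_j\max_iK_{ii}/m$. Since the loss is quadratic,

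$$L_l-\bar L_l=\frac\eta2\sum_{j<l}\mathbb E\,\xi_j^\top\eta\Sigma(I-\eta\Sigma)^{2(l-1-j)}\xi_j\ge0.$$

On $[0,1]$ we have $t(1-t)^{2i}\le1/(i+1)$. Thus $L_l-\bar L_l\le\Gamma\max_{j\le k}L_j$ for $l\le k$. As $\bar L_l\le L_0$, this gives $\max_{j\le k}L_j\le L_0/(1-\Gamma)$. Hence

$$\mathcal G^{(k)}_m(\theta;\mathcal T)\ge\mathcal G^{(k)}(\theta;\mathcal T)-\frac\Gamma{1-\Gamma}.$$

The same loss identity for $\theta'$ gives $\mathcal G^{(k)}_m(\theta';\mathcal T)\le\mathcal G^{(k)}(\theta';\mathcal T)$. Now apply (i).

**Part (iv).** Start from the extremal example of (i). Replace each input by $N$ inputs with the same label. With $J_N$ the all-ones matrix, use the kernels

$$\tilde K=(1-\varepsilon)(K\otimes J_N+\sqrt N I),\qquad\tilde K'=(1-\varepsilon)^2(K'\otimes J_N+\sqrt NI).$$

Both come from nonnegative features. We have $\tilde K'\preceq(1-\varepsilon)\tilde K$, and the diagonal ratio $c$ tends to $1/(1-\varepsilon)$ as $N\to\infty$. So for large $N$ we have $\tilde K\succeq\sqrt c\,\tilde K'$, and Assumption 2.2 holds. Lemma 3.1(ii) gives the readiness inequality for every $m$.

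On vectors that are constant within each group of inputs, the matrices in (1) act as

$$(1-\varepsilon)\Big(A+\frac\eta{2\sqrt N}I\Big)\quad\text{and}\quad(1-\varepsilon)^2\Big(B+\frac\eta{2\sqrt N}I\Big).$$

Let $N\to\infty$ and then $\varepsilon\to0$. The reversal tends to $\rho_k$. ∎

### B.5 Proof of Theorem 3.5

**Part (i).** Let $J$ be the Jacobian of the outputs at $\theta$, so that $K=JJ^\top$, and let $f_0$ be the common output vector. Regarding $\mathcal L$ as a function of the outputs, put $\Psi(w)=\mathcal L(f_0+\sqrt\eta Jw)$. This function is convex and $1$-smooth. Training $\theta$ corresponds to $w_j=T^j0$, where $T=\mathrm{id}-\nabla\Psi$.

Since $0\preceq K'_j\preceq\gamma JJ^\top$, we can write $K'_j=JP_jJ^\top$, where $P_j=J^+K'_j(J^+)^\top$ satisfies $0\preceq P_j\preceq\gamma I$. Training $\theta'$ therefore corresponds to

$$u_0=0,\qquad u_{j+1}=u_j-d_j,\qquad d_j=P_jg_j,\qquad g_j=\nabla\Psi(u_j).$$

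Let $\delta_j=\Psi(u_j)-\Psi(u_{j+1})$, and let $\delta=\sum_{j<k}\delta_j$ be the total decrease. We bound the length of the path $Tu_j$, whose increments are

$$m_j=Tu_j-Tu_{j+1}=d_j-(g_j-g_{j+1}).$$

We have $\|d_j\|^2\le\gamma\langle g_j,d_j\rangle$. By Fact A.3, $\|g_j-g_{j+1}\|^2\le\langle g_j-g_{j+1},d_j\rangle$. Using $\gamma\le1$ and then convexity,

$$\|m_j\|^2\le\|d_j\|^2-\langle g_j-g_{j+1},d_j\rangle\le\gamma\langle g_{j+1},d_j\rangle\le\gamma\delta_j.\tag{5}$$

Fact A.3 also gives $\delta_j\ge\langle g_j,d_j\rangle-\frac12\|d_j\|^2\ge\frac12\|d_j\|^2$. For the last step, (5) therefore yields

$$2\|m_{k-1}\|^2\le2\gamma\|g_k\|\,\|d_{k-1}\|\le\gamma\big(\delta_{k-1}+2\|g_k\|^2\big).$$

Apply Cauchy–Schwarz with weight $\frac12$ on the last increment:

$$\|w_1-Tu_k\|^2=\Big\|\sum_{j<k}m_j\Big\|^2\le\Big(k-\frac12\Big)\Big(\sum_{j<k-1}\|m_j\|^2+2\|m_{k-1}\|^2\Big)\le\gamma\Big(k-\frac12\Big)\big(\delta+2\|g_k\|^2\big).$$

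Lemma 3.3, with $z=w_1$, $u=u_k$ and $N=k-1$, now gives

$$\Psi(w_k)\le\Psi(u_k)-\tfrac12\|g_k\|^2+\frac\gamma4\big(\delta+2\|g_k\|^2\big)\le\Psi(u_k)+\frac\gamma4\,\delta.$$

Thus $\Psi(0)-\Psi(w_k)\ge(1-\gamma/4)\delta$. Dividing by $\Psi(0)$ proves (i).

**Part (ii).** Let $a=\sqrt k$ and $\varepsilon=1/(\gamma a)$, with $k$ large enough that $\varepsilon\le1$. Take two inputs with probabilities $p_1=\gamma/2$ and $p_2=1-\gamma/2$. Both have label $1$ and initial output $-a$. Use the kernels

$$\eta K=\varepsilon\mathbf 1\mathbf 1^\top+e_2e_2^\top,\qquad\eta K'=\gamma\varepsilon\mathbf 1\mathbf 1^\top.$$

Each network has one neuron shared by both inputs, whose output weight sets the initial outputs. The checkpoint $\theta$ also has an appended neuron active only on the second input. Clearly $K'\preceq\gamma K$. The logistic loss has second derivative at most $1/4$, so we may take $\eta\beta=(\varepsilon+1)/4\le1$.

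Write $z=-f$ and $S(z)=1/(1+e^{-z})$. The loss is $\sum_ip_i\log(1+e^{z_i})$, which is initially $a+o(1)$.

Under $\theta'$, the two coordinates stay equal and follow $z\leftarrow z-S(z)/a$. While $z\ge\log a$, we have $S(z)\ge1-1/a$. After $k=a^2$ steps, therefore, $z\le\max(1,\log a)$. Hence $\mathcal G^{(k)}(\theta';\mathcal T)\to1$.

Under $\theta$, let $U_j=\sum_{i<j}p_2S(z_2^{(i)})$, so that $z_2^{(j)}\le a-U_j$. Each increment of $U_j$ is at most $1$. It is at most $1/k$ once $U_j\ge a+\log k$. Thus $U_k\le a+\log k+2$, and

$$z_1^{(k)}\ge a-\varepsilon(p_1k+U_k)\ge a/2-O(1).$$

The final loss is at least $p_1z_1^{(k)}\ge\gamma a/4-O(1)$. So $\limsup_k\mathcal G^{(k)}(\theta;\mathcal T)\le1-\gamma/4$, and (i) gives the matching lower limit. ∎

### B.6 Proof of Theorem 3.6

Use uniform inputs with labels $(1,-\delta)$. Put $\tau=\eta/2\le1/4$ and $a=\tau^2\delta/4$. The checkpoint $\theta$ has two neurons, with weights $(a,1)$ and $(-1,1)$. The checkpoint $\theta'$ has one neuron, with weights $(a/2,-1)$. All output weights are zero, so

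$$K-K'=\begin{pmatrix}3a^2/4&a\\a&2\end{pmatrix}\succ0.$$

Hence $\theta$ dominates $\theta'$. The initial loss is $(1+\delta^2)/4$.

For $\theta$, the first step leaves $W$ unchanged and sets $v_1=\tau(a-\delta)<0$. Thus $1-f(x_1)\ge1$, and the second step gives $W_{11}\le a-\tau^2(\delta-a)<0$. Both neurons are now inactive on $x_1$. They remain so, because the inputs are orthogonal. Therefore $f(x_1)\le0$ at all times. The loss stays at least $1/4$, and the gain is at most $\delta^2$.

For $\theta'$, the output on $x_2$ remains zero. Let $w$ be the weight on $x_1$ and $r=1-vw$. The update is $(v,w)\leftarrow(v+\tau rw,\ w+\tau rv)$. It multiplies $w-v$ by $1-\tau r$, multiplies $w^2-v^2$ by $1-\tau^2r^2$, and multiplies $r$ by

$$1-\tau(v^2+w^2)-\tau^2rvw.$$

We claim that $0\le v\le w$, $w\ge a/2$, $w^2-v^2\le1$ and $0<r\le1$ at every step. These conditions hold initially. They imply $v^2+w^2\le3$, so the last multiplier lies in $[3/16,\ 1-\tau a^2/4]$, and the update preserves them. Hence $r\to0$, and the gain tends to $1/(1+\delta^2)\ge1-\delta^2$. ∎

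### B.7 Proof of Theorem 4.1

The *spectral measure* of $(A,y)$ is the measure $\mu$ with $\int F\,d\mu=y^\top F(A)y$ for all $F$. Call a finitely supported signed measure $\sigma$ on $(0,1)$ *admissible* if it has total mass zero and

$$C_\sigma(z)=\int\frac{d\sigma(t)}{z-t}\ge0\qquad\text{for all }z\in\mathbb R\setminus[0,1].$$

**Lemma B.1.** For every nonzero admissible $\sigma$, there are $0\preceq B\preceq A\preceq I$ and $y$ such that $(A,y)$ and $(B,y)$ have spectral measures $\sigma_+$ and $\sigma_-$. The pair $(A,B)$ is a direct sum of pairs from Lemma 3.2.

*Proof.* Let $\mathcal C$ consist of the admissible measures supported in $\operatorname{supp}\sigma$ whose nonzero atoms have the same signs as those of $\sigma$. This is a closed, pointed, finite-dimensional convex cone. Hence $\sigma$ is a finite sum of generators of its extreme rays. The signs agree, so positive parts add and negative parts add. By taking direct sums, it suffices to treat one extreme generator $\tau$.

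Let $\tau$ have $N\ge2$ atoms, and let $\Pi$ be the monic polynomial with simple roots at those atoms. Then $C_\tau=P/\Pi$ with $\deg P\le d=N-2$. Write

$$P(z)=z^d\,\tilde P\Big(\frac{z-1}z\Big),\qquad\deg\tilde P\le d.$$

Outside $[0,1]$ we have $z^d/\Pi(z)>0$, and $(z-1)/z$ takes every positive value except $1$. So $\tilde P\ge0$ on $[0,\infty)$.

Fact A.4 splits $P$ as $P_1+P_2$. Each term has degree at most $d$ and has the form

$$z^e(z-1)^{e'}w(z)^2,\qquad e,e'\in\{0,1\},\quad e+e'\equiv d\pmod2,\tag{6}$$

with $w$ a real polynomial. Thus $P_i/\Pi=C_{\tau_i}$ for admissible measures $\tau_i$ supported in $\operatorname{supp}\tau$, and $\tau=\tau_1+\tau_2$. For small $\varepsilon>0$, both $\tau\pm\varepsilon\tau_i$ are admissible and have the signs of $\tau$, so they lie in $\mathcal C$. By extremality, each $\tau_i$ is a multiple of $\tau$. Hence $P$ itself has the form (6).

Multiply the numerator and denominator of $P/\Pi$ by $z^e(z-1)^{e'}$. The new denominator has $2n=N+e+e'$ distinct roots in $[0,1]$. The new numerator is the square of a polynomial of degree less than $n$. Lemma 3.2 gives $A$, $B$ and $y$ whose resolvent difference is $C_\tau$. The spectra of $A$ and $B$ are disjoint, so comparing residues identifies their spectral measures as $\tau_+$ and $\tau_-$. ∎

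We now prove the theorem. For $h\in\mathcal M$ we have $h(B)\preceq h(A)$, and so

$$F(B)-H(A)\preceq(F-h)(B)+(h-H)(A).$$

This shows that the supremum is at most the infimum.

For the converse, let $\mu,\nu$ range over probability measures on $[0,1]$, which form a weakly compact convex set. By Fact A.5, and because $\mathcal M$ is a cone, the infimum equals

$$\inf_{h\in\mathcal M}\sup_{\mu,\nu}\Big[\int(F-h)\,d\nu+\int(h-H)\,d\mu\Big]=\sup\Big\{\int F\,d\nu-\int H\,d\mu\ :\ \int h\,d\mu\ge\int h\,d\nu\ \text{ for all }h\in\mathcal M\Big\}.$$

Take a feasible pair $(\mu,\nu)$ and modify it in two steps.

1. Push both measures forward by $t\mapsto\varepsilon+(1-2\varepsilon)t$. The pair stays feasible, because composition with this map preserves $\mathcal M$.
2. Round $\mu$ up and $\nu$ down to a fine finite grid in $(0,1)$. The pair stays feasible, because every $h\in\mathcal M$ is nondecreasing.

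By uniform continuity, these steps change the objective arbitrarily little.

The measure $\sigma=\mu-\nu$ is now admissible. Apply Lemma B.1 if $\sigma\ne0$, and add one-dimensional blocks with $A=B$ for the common part $\mu\wedge\nu$. This gives a unit vector $y$ and matrices $0\preceq B\preceq A\preceq I$ with

$$y^\top\big(F(B)-H(A)\big)y=\int F\,d\nu-\int H\,d\mu,$$

which proves the equality. The largest eigenvalue of a direct sum belongs to one of its blocks. In each block, $B$ is diagonal and $A-B=\phi\phi^\top$ with $\phi\ge0$. This proves the second assertion.

Finally, take $H=F$. Since $\mathcal M$ contains the constants, the infimum equals $2\inf_{h\in\mathcal M}\|F-h\|_\infty$. By (2), enlarging $\mathcal M$ to all operator monotone functions does not lower it. This gives (4). ∎

### B.8 Proof of Corollary 4.2

(i) Normalize $A$ and $B$ with $\eta=1/\beta$. Then $F=1-e^{-\psi}$, where $\psi(t)=-2\sum_j\log(1-\beta\eta_jt)$ is operator monotone on $[0,1)$. The upper bound in Appendix B.4(ii) applies unchanged.

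(ii) The polynomial $F=1-Q^2$ has degree at least two, so it does not map the upper half-plane into itself. By Fact A.1 it is not operator monotone, and so $\rho(F)>0$. By Theorem 4.1, the shared construction realizes a positive reversal.

(iii) Let the stopping time equal $j$ with probability $(1-q^2)q^{2j}$, where $q>0$ and $1-q^2=1/(k+1)$. Then

$$F(t)=1-\frac{1-q^2}{2}\Big(\frac1{1-q+qt}+\frac1{1+q-qt}\Big).$$

Dropping the second fraction leaves a function in $\mathcal M$. On $[0,1]$, that fraction takes values in $[1/2,1]$. By (2), $\rho(F)\le(1-q^2)/4=1/(4k+4)$. ∎
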